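\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\title{Upgrading survival models with covariates\\ that are never observed together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A study used to upgrade a risk model may add a covariate $Z$ while lacking an earlier covariate $W$, so that no individual has both recorded. We show that the joint proportional hazards model can still be recovered, without modelling the dependence between $W$ and $Z$. Suppose that the log-relative risk is bounded, with no interaction between $W$ and $Z$, and that the two studies share the law of $(W,Z)$ given their common covariates. If $W$ and $Z$ are scalar, with strictly monotone effects of known direction, then the joint hazard and the joint covariate distribution are identified nonparametrically, even though each study has its own unknown baseline hazard. For the Cox model in this setting, with a common covariate distribution and covariate-independent censoring, we construct an estimator of all the coefficients that is $\sqrt n$-consistent and asymptotically normal for every bounded, non-collinear design. In contrast, the joint covariate distribution can in general be estimated only at the Wasserstein rate $\log\log n/\log n$, which we attain. We also give conditions that cover vector covariates, counterexamples when our conditions fail, and a lower bound for rare events.
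\end{abstract}

\section{Introduction}

Medical risk scores are revised as new markers are discovered, and the markers are often measured in different cohorts. Underwood et al.\ (2025) propose CARE, which upgrades an existing survival model by aggregating it with kernel estimators fitted to a new study. Their method evaluates the existing model on the new individuals, and so uses a study in which the old and new covariates are all recorded. In their Section~3.3, they point out that an old covariate missing from the new study has to be integrated out against its conditional distribution, and that this distribution may be hard to obtain without the original data.

When the new study also adds a covariate, access to the original data does not obviously help. Suppose that the old study records $(X,W)$ and the new study records $(X,Z)$, each with censored survival times. Then $W$ and $Z$ are never seen together, yet the adjustment of one effect for the other depends on their association. A common shortcut, which Underwood et al.\ describe for the PREDICT breast cancer model, is to import a hazard ratio from one study into a model built on another. This can be badly wrong. In Section~\ref{sec:limits} we give two binary markers, each with initial hazard ratio $2$ in its own study, for which the relative risk of carrying both can be anything from $4$ to $9$.

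The usual view is that this problem needs more data or an assumption on the association. In a Gaussian linear model, the partial correlation of $W$ and $Z$ given $X$ and the response cannot be estimated (Rubin, 1974), and the regression coefficients depend on it. The literature on data combination therefore relies largely on conditional independence, exclusion restrictions or bounds (Cross and Manski, 2002; Ridder and Moffitt, 2007). We show that proportional hazards models behave differently.

Our starting point, in Section~\ref{sec:setup}, is a family of identities whose left-hand sides involve only one study and whose right-hand sides involve only the other. Section~\ref{sec:method} turns them into an estimator, and Section~\ref{sec:theory} contains the main results. These assume a bounded log-relative risk with no interaction between $W$ and $Z$, and a law of $(W,Z)$ given $X$ that is common to the studies. Theorem~\ref{thm:ident} shows that the baseline hazards are then identified up to scale. When $W$ and $Z$ are scalar, with strictly monotone effects of known direction, it also identifies the joint hazard and the joint covariate distribution.

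Theorem~\ref{thm:rate} concerns the Cox model with a common covariate distribution and covariate-independent censoring. For scalar $W$ and $Z$ whose coefficients are non-zero and of known sign, our estimator is $\sqrt n$-consistent and asymptotically normal under \emph{every} bounded covariate distribution with non-singular covariance matrix. The covariates may be discrete or continuous, and $X$ may be absent. Vector $W$ and $Z$ are covered under two further conditions. Theorem~\ref{thm:law} returns to the distribution needed for marginalisation. It can be estimated at rate $\log\log n/\log n$ and no faster in general, and even the covariance of $W$ and $Z$ admits no polynomial rate uniformly. Thus the two effects can be adjusted for one another at the parametric rate, although their association can scarcely be estimated. Section~\ref{sec:implementation} discusses implementation, and the proofs are in the appendix.

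Methods for incorporating external summaries typically have an internal study that records every covariate of the final model (Chatterjee et al., 2016; Huang et al., 2016; Gu et al., 2023; Wang et al., 2026). The closest in aim is the generalised meta-analysis of Kundu et al.\ (2019), which combines studies with different covariate sets but needs a reference sample in which all covariates are observed. Jeon et al.\ (2026) handle differing covariate sets in Cox regression through a working imputation model, while Kwon and Ham (2026) transfer a black box between feature sets in order to predict from the target features. We know of no earlier $\sqrt n$-consistent estimator of the joint Cox model that requires neither jointly observed covariates nor a restriction on their dependence.

It is classical that omitting a covariate generally destroys proportionality of hazards (Gail et al., 1984; Struthers and Kalbfleisch, 1986), and this is the source of our information. Reading survival curves as Laplace transforms goes back to work on the mixed proportional hazards model (Elbers and Ridder, 1982; Heckman and Singer, 1984). There, the omitted factor is independent of the observed covariates, and the information can be singular even so (Hahn, 1994; Ridder and Woutersen, 2003). Dividing out one factor of a multiplicative model to obtain a moment condition is a device used by Mullahy (1997). Our main technical contribution is a pair of rigidity lemmas, which show that the resulting equations determine the unknown baseline hazard both globally and to first order.

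\section{Set-up and preliminary results}
\label{sec:setup}

\subsection{Notation}

Let $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. For a vector $x$ and a multi-index $\nu$, write $x^\nu=\prod_i x_i^{\nu_i}$ and $|\nu|=\sum_i\nu_i$. The operator $D$ denotes differentiation in a variable $s$, which may be real or complex. We write $\|\cdot\|_\infty$ for the supremum norm and $d_{\mathrm W}(Q,Q')=\sup_g\int g\dd(Q-Q')$ for the Wasserstein distance, where $g$ ranges over $1$-Lipschitz functions. Positive constants $c$ and $C$ may change between appearances. Unless stated otherwise, they may depend on the model but not on the sample size.

\subsection{Data and reduced survival curves}

Each individual has covariates $(X,W,Z)$ taking values in standard Borel spaces, a survival time $T_{\mathrm S}$ and a censoring time $T_{\mathrm C}$. In study $j\in\{1,2\}$, we assume that for $t\in[0,1]$,
\begin{equation}
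\label{eq:model}
\P(T_{\mathrm S}>t\mid X,W,Z)=\exp\{-\Lambda_j(t,X)R\},
\qquad R=UV,\quad U=u(X,W),\quad V=v(X,Z).
\end{equation}
The measurable functions $u$ and $v$ take values in a compact subset of $(0,\infty)$. Each $\Lambda_j(\cdot,x)$ is continuous and non-decreasing, with $\Lambda_j(0,x)=0<\Lambda_j(1,x)$. The conditional law $Q_x$ of $(W,Z)$ given $X=x$ is the same in both studies, and the two laws of $X$ are mutually absolutely continuous. All of these objects are unknown.

Both studies record $T=T_{\mathrm S}\wedge T_{\mathrm C}\wedge1$ and $\Delta=\mathbf 1\{T_{\mathrm S}\le T_{\mathrm C}\wedge1\}$. Study~1 also records $(X,W)$, and study~2 records $(X,Z)$. Given the recorded covariates, $T_{\mathrm C}$ is independent of $T_{\mathrm S}$ and is at least $1$ with positive probability. The distribution of the data therefore determines the \emph{reduced survival curves}
\[
S_1(t\mid x,w)=\P(T_{\mathrm S}>t\mid X=x,W=w),\qquad
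S_2(t\mid x,z)=\P(T_{\mathrm S}>t\mid X=x,Z=z)
\]
of the respective studies, for $t\in[0,1]$. For estimation, we specialise to the model of Cox (1972). Given $\theta=(\alpha,\beta,\gamma)$, put
\[
U_\theta=\exp(\alpha^\T X+\beta^\T W),\qquad V_\theta=\exp(\gamma^\T Z).
\]

\begin{assumption}
\label{ass:cox}
The vector $(X,W,Z)$ is Euclidean and bounded, and has the same law $Q$ in both studies, with non-singular covariance matrix. Model \eqref{eq:model} holds with $\Lambda_j(t,x)=\Lambda_j(t)$, $U=U_{\theta_0}$ and $V=V_{\theta_0}$, where $\theta_0$ is interior to a known compact set $\Theta$. In each study, $T_{\mathrm C}$ is independent of $(X,W,Z,T_{\mathrm S})$. The studies are independent random samples of sizes $n_1$ and $n_2$, where $n=n_1+n_2\to\infty$ and $n_1/n$ has a limit in $(0,1)$.
\end{assumption}

The baseline hazards and the censoring distributions may differ between the studies.

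\subsection{Exchange identities}

\begin{lemma}[Exchange identities]
\label{lem:exchange}
For every $k\in\N$, $s\in\CC$ and bounded measurable $g$,
\begin{equation}
\label{eq:exchange}
(-D)^k\,\E\{g(X)U^{-k}e^{-sR}\}=\E\{g(X)V^ke^{-sR}\}.
\end{equation}
The same holds with $U$ and $V$ interchanged, and both identities hold conditionally on $X$.
\end{lemma}

To see why this elementary fact is useful, take Assumption~\ref{ass:cox}. At $s=\Lambda_1(t)$, the expectation on the left of \eqref{eq:exchange} is $\E\{g(X)U^{-k}S_1(t\mid X,W)\}$, which does not involve $Z$. At $s=\Lambda_2(t)$, the expectation on the right is $\E\{g(X)V^kS_2(t\mid X,Z)\}$, which does not involve $W$. The joint law of $W$ and $Z$ has disappeared. The remaining difficulty is that $s$ measures time on an unknown clock.

\section{Methodology}
\label{sec:method}

Assumption~\ref{ass:cox} is in force throughout this section.

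\subsection{Weighted survival curves}

We first align the studies by the proportion of individuals who have failed. Let $F_j$ be the marginal distribution function of $T_{\mathrm S}$ in study $j$, and fix $0<y_0<F_1(1)\wedge F_2(1)$. With $L(s)=\E(e^{-sR})$ and $s(y)=L^{-1}(1-y)$, we have $\Lambda_j=s\circ F_j$ for both $j$. For bounded $f$ and $g$ and for $y\in[0,y_0]$, define
\[
A[f](y)=\E\{f(X,W)e^{-s(y)R}\},\qquad B[g](y)=\E\{g(X,Z)e^{-s(y)R}\}.
\]
Let $\hat F_j$ be the Kaplan--Meier estimator of $F_j$, and let $p_i$ be the mass that $\hat F_1$ gives to individual $i$ of study~1. Following Stute (1993), we use these masses as weights, and set
\[
\hat A[f](y)=\sum_{i=1}^{n_1}f(X_i,W_i)\Bigl(\frac1{n_1}-p_i\mathbf 1\{\hat F_1(T_i)\le y\}\Bigr).
\]
The estimator $\hat B[g]$ is formed in the same way from study~2.

\subsection{Estimator of the coefficients}

For each candidate $\theta$, the case $k=1$ of \eqref{eq:exchange} suggests the clock
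\begin{equation}
\label{eq:clock}
\hat\sigma_\theta(y)=-\int_{(0,y]}\frac{\mathrm d\hat A[1/U_\theta]}{\hat B[V_\theta]},
\qquad
\hat\tau_\theta(y)=\frac{\hat\sigma_\theta(y)}{\hat\sigma_\theta(y_0)}.
\end{equation}
This resembles the Breslow estimator, except that the events come from one study and the survivors from the other. We then check the remaining identities on this clock. To avoid estimating derivatives, we integrate against the polynomials $\chi_{kl}(\tau)=\tau^{k+l}(1-\tau)^k$. For $k\in\N$, $l\in\N_0$ and a multi-index $\nu$, define
\begin{align*}
\hat\Psi_{1,k,l,\nu}(\theta)&=\int_{(0,y_0]}\Bigl\{\chi_{kl}^{(k)}(\hat\tau_\theta)\hat A[X^\nu U_\theta^{-k}]
-\hat\sigma_\theta(y_0)^k\chi_{kl}(\hat\tau_\theta)\hat B[X^\nu V_\theta^{k}]\Bigr\}\dd\hat\tau_\theta,\\
\hat\Psi_{2,k,l,\nu}(\theta)&=\int_{(0,y_0]}\Bigl\{\chi_{kl}^{(k)}(\hat\tau_\theta)\hat B[X^\nu V_\theta^{-k}]
-\hat\sigma_\theta(y_0)^k\chi_{kl}(\hat\tau_\theta)\hat A[X^\nu U_\theta^{k}]\Bigr\}\dd\hat\tau_\theta.
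\end{align*}
Write $m=(j,k,l,\nu)$ and $|m|=k+l+|\nu|$. For any deterministic sequence $K_n\to\infty$, our estimator is
\begin{equation}
\label{eq:estimator}
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{|m|\le K_n}e^{-|m|^2}\hat\Psi_m(\theta)^2.
\end{equation}
This is a minimum distance estimator based on infinitely many conditions, in the spirit of Carrasco and Florens (2000). It may be defined arbitrarily if a denominator in \eqref{eq:clock} is not positive, an event whose probability tends to zero.

\subsection{Estimator of the covariate distribution}

Suppose that $Q$ is supported on a known compact set $\mathcal K$, and let $J=\lceil\log n/(4\log\log n)\rceil$. We take $\hat Q$ to minimise
\begin{equation}
\label{eq:Qhat}
\max_f\sup_{y\in[0,y_0]}\biggl|\int f\exp\{-\hat\sigma_{\hat\theta}(y)U_{\hat\theta}V_{\hat\theta}\}\dd Q'-\hat A[f](y)\biggr|
\end{equation}
over probability measures $Q'$ on $\mathcal K$, where $f$ ranges over the monomials in $(x,w)$ of degree at most $J$ in each variable. A minimiser exists by weak compactness.

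\section{Theoretical analysis}
\label{sec:theory}

\subsection{Identification}

Our first result is fully nonparametric and does not use Assumption~\ref{ass:cox}.

\begin{theorem}[Identification]
\label{thm:ident}
Consider two models of the form \eqref{eq:model}, the second marked by tildes. Suppose that in each study they give the same law of the recorded covariates and the same reduced survival curves. Then the following hold for almost every $x$.
\begin{enumerate}
\item[(a)] There is $\psi(x)>0$ such that $\Lambda_j(\cdot,x)=\psi(x)\tilde\Lambda_j(\cdot,x)$ on $[0,1]$, for $j=1,2$.
\item[(b)] If $W$ and $Z$ are real-valued, and $u,v,\tilde u,\tilde v$ are strictly increasing in their second arguments, then $\tilde Q_x=Q_x$. Moreover, for $j=1,2$, all $t\in[0,1]$ and $Q_x$-almost every $(w,z)$,
\[
\tilde\Lambda_j(t,x)\tilde u(x,w)\tilde v(x,z)=\Lambda_j(t,x)u(x,w)v(x,z).
\]
\end{enumerate}
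\end{theorem}

Decreasing effects are covered by changing the sign of the covariate. In particular, part~(b) shows that the law of $W$ given $(X,Z)$, which is what marginalisation requires, is determined by the outcomes in the two studies.

The idea of the proof is that the relative speed of two competing clocks extends to a meromorphic function. If this function is not constant then it has a pole, and the exchange identities impose incompatible conditions on the order of that pole. Once the clock is known, each study reveals the joint law of its own covariates and $R$. Given $(X,R)$, the variables $W$ and $Z$ are decreasing functions of one another, so they can be coupled in only one way.

\subsection{Rate of convergence}

Identification by analytic continuation says little about rates by itself. Our main result shows that the coefficients are nevertheless estimable at the parametric rate. We use either of the following conditions.
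\begin{enumerate}
\item[(S)] The covariates $W$ and $Z$ are scalar, and $\beta>0$ and $\gamma>0$ for all $(\alpha,\beta,\gamma)\in\Theta$.
\item[(V)] The vector $\E\{(X,W,Z)\mid X,R\}$ has a non-singular covariance matrix, and there is no $s\in\CC$ for which $\E(Re^{-sR}\mid X)=0$ almost surely.
\end{enumerate}

\begin{theorem}[Rate of convergence]
\label{thm:rate}
Suppose that Assumption~\ref{ass:cox} holds, together with \textup{(S)} or \textup{(V)}. Then $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to a centred Gaussian vector, and
\[
\sup_{y\in[0,y_0]}|\hat\sigma_{\hat\theta}(y)-s(y)|=O_{\P}(n^{-1/2}).
\]
\end{theorem}

Since $\Lambda_j=s\circ F_j$, the absolute risk of a future individual with all covariates measured can also be estimated at this rate. For each $t$ with $F_j(t)<y_0$, the survival probability in population $j$ is estimated with error $O_{\P}(n^{-1/2})$ by
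\[
\exp\Bigl\{-\hat\sigma_{\hat\theta}\bigl(\hat F_j(t)\bigr)\exp\bigl(\hat\alpha^\T x+\hat\beta^\T w+\hat\gamma^\T z\bigr)\Bigr\}.
\]

Condition (S) places no restriction on $Q$. Most of the work in the proof goes into showing that there are no exceptional designs at which the derivative of the equations loses rank. Condition (V) allows any dimensions and needs no knowledge of signs. It holds, for instance, if $X$ is a non-atomic scalar with a non-zero coefficient, $X$ is independent of $(W,Z)$, and $(W,Z)$ takes finitely many values, each with a different relative risk. Indeed, $(X,R)$ then determines $(W,Z)$, and $\E(Re^{-sR}\mid X)=e^{\alpha_0X}G(se^{\alpha_0X})$ for an entire function $G$ with $G(0)>0$.

The theorem is asymptotic at a fixed model. We do not claim uniformity as a coefficient tends to zero under (S), nor efficiency of $\hat\theta$.

\subsection{The distribution of the missing covariate}

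\begin{theorem}[Joint covariate distribution]
\label{thm:law}
Suppose that Assumption~\ref{ass:cox} and \textup{(S)} hold.
\begin{enumerate}
\item[(a)] If $Q$ is supported on $\mathcal K$, then there is $C>0$ such that
\[
\P\biggl(d_{\mathrm W}(\hat Q,Q)\le C\frac{\log\log n}{\log n}\biggr)\to1.
\]
\item[(b)] Let $X$ be absent, $\theta_0=(1,1)$, $\Lambda_j(t)=t$ and $T_{\mathrm C}=1$. There are a product law $Q_0$ and laws $Q_n$ on $[0,\log2]^2$, all with the same marginals, such that the distributions of the data under $Q_0$ and $Q_n$ are within $1/n$ in total variation, while for all large $n$,
\[
d_{\mathrm W}(Q_n,Q_0)\ge c\frac{\log\log n}{\log n},\qquad
\operatorname{Cov}_{Q_n}(W,Z)\ge\exp\biggl(-\frac{C\log n}{\log\log n}\biggr).
\]
\end{enumerate}
\end{theorem}

No procedure can distinguish $Q_n$ from $Q_0$. Hence the rate in (a) cannot be improved uniformly near $Q_0$, and the covariance cannot be estimated uniformly at any polynomial rate, even if the coefficients and baseline hazards are known. The total variation bound also shows that $\hat\theta$ remains $\sqrt n$-consistent along the same sequence $Q_n$. This is why \eqref{eq:estimator} avoids estimating the law of the missing covariate.

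\subsection{Counterexamples and a lower bound}
\label{sec:limits}

Neither part of condition (S) can simply be dropped. In the next two examples, $X$ is absent and the baseline hazards are fixed, so the distribution of the data depends only on the laws of $(W,R)$ and $(Z,R)$.

\begin{example}[Unknown signs]
Let $\zeta$ be uniform on the unit disc, and set $\log R=\zeta_1$ and $W=\zeta_1+\zeta_2$. The choices $Z=\zeta_1-2\zeta_2$ and $Z=\zeta_1+2\zeta_2$ give the same law of $(Z,R)$. The coefficients are $(2/3,1/3)$ in the first case and $(2,-1)$ in the second.
\end{example}

\begin{example}[Two unshared covariates in one study]
Let $\zeta$ be uniform on the unit ball in $\R^3$. Set $\log R=\zeta_1$, $W=(\zeta_1+\zeta_2,\zeta_1+\zeta_3)$ and $Z=\zeta_1-\zeta_2\cos\omega-\zeta_3\sin\omega$, where $0<\omega<\pi/2$. The law of $(Z,R)$ does not depend on $\omega$. The coefficients $(\cos\omega,\sin\omega,1)/(1+\cos\omega+\sin\omega)$ are all positive, and do depend on $\omega$.
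\end{example}

There is also a cost when events are rare, because the composition of the survivors then changes little during follow-up. Fix $\epsilon\in(0,1]$, and let $X$ be absent and $T_{\mathrm C}=1$. For $h\in[2,3]$, let $W$ and $Z$ be Bernoulli$(1/2)$ variables, with
\[
\P(W=Z)=p=\frac{h}{(h+2)(h-1)},\qquad R=h^{W+Z},\qquad \Lambda_j(t)=\frac{\epsilon t}{p+(1-p)h}.
\]
Whatever the value of $h$, the initial hazard in each study is $\epsilon$ when the recorded marker is absent and $2\epsilon$ when it is present. This is the example mentioned in the introduction.

\begin{proposition}[Rare events]
\label{prop:rare}
There is a universal constant $c>0$ such that, in this family, every estimator $\hat\beta$ satisfies
\[
\sup_{h\in[2,3]}\E|\hat\beta-\log h|\ge c\bigl\{1\wedge(n\epsilon^3)^{-1/2}\bigr\}.
\]
\end{proposition}

The expected number of events is of order $n\epsilon$, so the effective sample size is smaller by a factor of order at least $\epsilon^{-2}$. Our results are therefore most relevant to common outcomes. They also rely on the absence of interaction in \eqref{eq:model}, and on proportionality of hazards in the joint model.

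\section{Implementation details}
\label{sec:implementation}

Each integral in \eqref{eq:clock} and in $\hat\Psi_m$ is a finite sum over the events in study~1. After sorting the observed times, one evaluation of $\hat\Psi_m(\theta)$ takes $O(n)$ operations for fixed $m$. The objective in \eqref{eq:estimator} is smooth but need not be convex. Its weights were chosen so that one estimator works for every design. We have not optimised them or studied finite-sample performance.

The old study enters only through the curves $\hat A[f]$, which its custodians can compute without linking records. These curves are also averages of model predictions, since $A[f](y)=\E\{f(X,W)S_1(t\mid X,W)\}$ when $F_1(t)=y$. Query access to the true reduced curves, together with the law of $(X,W)$, would therefore supply them. A Cox model fitted to $(X,W)$ is not in general a substitute, because it removes the non-proportionality that our equations use.

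\appendix

\section{Proofs and technical details}

We repeatedly use two consequences of the Weierstrass theorem. A finite complex measure on a compact Euclidean set is determined by its moments. If $Y$ takes values in a compact subset of $(0,\infty)$, $G$ is bounded and $\E(GY^k)=0$ for all large $k$, then $\E(G\mid Y)=0$.

\subsection{Proofs for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
All variables are bounded, so the expectations are entire in $s$ and may be differentiated under the integral sign. Each application of $-D$ introduces a factor $R$, and $R^kU^{-k}=V^k$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:method}}

\begin{lemma}[Convergence of the weighted curves]
\label{lem:curves}
Under Assumption~\ref{ass:cox}, the following hold for $\hat A$, and likewise for $\hat B$.
\begin{enumerate}
\item[(a)] For finitely many bounded $f$, the processes $\sqrt n(\hat A[f]-A[f])$ converge jointly in distribution, in the supremum norm on $[0,y_0]$, to centred Gaussian processes with continuous paths.
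\item[(b)] For bounded $f$, we have $\|\hat A[f]-A[f]\|_\infty\le e_n(f)+\|f\|_\infty e_n'$, where $\E e_n(f)\le C\|f\|_\infty/\sqrt n$, and neither $C$ nor $e_n'=O_{\P}(n^{-1/2})$ depends on $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statistic $\hat A[f]$ uses only the position of each event time among the other observed times. Almost surely, these positions are unchanged by applying the continuous function $F_1$ to all times. We may therefore assume that $F_1(t)=t$ on $[0,t_1]$, where $t_1>y_0$ and $\P(T\ge t_1)>0$.

Write $P$ and $P_n$ for the true and empirical laws in study~1, and let $N(t)=\Delta\mathbf 1\{T\le t\}$. On $[0,t_1]$, define $H(t)=1/\P(T_{\mathrm C}\ge t)$, $\hat H(t)=\{1-\hat F_1(t-)\}/P_n(T\ge t)$ and
\[
G_f(t)=\int_0^tH\dd P(fN)=\E(f\mathbf 1\{T_{\mathrm S}\le t\}),\qquad
\hat G_f(t)=\int_0^t\hat H\dd P_n(fN).
\]
Then $A[f]=Pf-G_f$ and $\hat G_1=\hat F_1$. The function $G_f$ is smooth, with $|G_f'|\le\|f\|_\infty$. The classes $\{fN(t)\}$ and $\{\mathbf 1\{T\ge t\}\}$ are bounded VC classes. The Kaplan--Meier map and the Stieltjes integral are Hadamard differentiable (van der Vaart and Wellner, 1996, Section~3.9). Hence $\|\hat H-H\|_\infty=O_{\P}(n^{-1/2})$, and the quantities $\sqrt n(\hat G_f-G_f)$ and $\sqrt n(P_n-P)f$ have a joint Gaussian limit. Its paths are continuous because the event times have no atoms. Since $H$ is monotone and bounded, integration by parts also gives
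\begin{equation}
\label{eq:Gbound}
\|\hat G_f-G_f\|_\infty\le\|f\|_\infty\|\hat H-H\|_\infty+C\sup_t|(P_n-P)\{fN(t)\}|.
\end{equation}
The last supremum has expectation at most $C\|f\|_\infty/\sqrt n$.

Let $\hat t(y)=\inf\{t:\hat F_1(t)>y\}$. With probability tending to one, $\hat t(y_0)\le t_1$ and the jumps of $\hat F_1$ on $[0,t_1]$ are at most $C/n$. On this event, uniformly in $y\le y_0$,
\[
\hat t(y)-y=-(\hat G_1-G_1)(\hat t(y))+O(1/n),\qquad
\hat A[f](y)=P_nf-\hat G_f(\hat t(y))+O(\|f\|_\infty/n).
\]
Together with \eqref{eq:Gbound}, this proves (b), where we take $e_n'=3$ off the event. By asymptotic equicontinuity, it also gives
\[
\hat A[f]-A[f]=(P_n-P)f-(\hat G_f-G_f)+G_f'\,(\hat G_1-G_1)+o_{\P}(n^{-1/2})
\]
uniformly on $[0,y_0]$, which proves (a).
\end{proof}

\subsection{Proofs for Section~\ref{sec:theory}}

\subsubsection{Rigidity of the clock}

In the next three lemmas, $U,V,\tilde U,\tilde V$ are arbitrary random variables with values in a compact subset of $(0,\infty)$, and $R=UV$.

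\begin{lemma}[Entire quotients]
\label{lem:entire}
Let $G_1$ and $G_2$ be bounded real random variables with $G_2\ge c>0$. If the meromorphic function $\psi(s)=\E(G_1e^{-sR})/\E(G_2e^{-sR})$ has no poles, then it is constant.
\end{lemma}

\begin{proof}
We use Krein's theorem (Rosenblum and Rovnyak, 1994, Chapter~6), in the following form. Suppose that a non-zero entire function $\psi$ is a ratio of bounded holomorphic functions in each of the half-planes $\operatorname{Re}s>0$ and $\operatorname{Re}s<0$. Then $\psi$ is of exponential type, and its type equals $\limsup|s|^{-1}\log|\psi(s)|$ as $|s|\to\infty$ along the real axis.

Our numerator and denominator are bounded in the right half-plane. After multiplication by $e^{Cs}$, they are bounded in the left half-plane. On the real axis, $|\psi|\le\|G_1/G_2\|_\infty$. Thus $\psi$ vanishes identically or has exponential type zero. An entire function of exponential type zero that is bounded on a line is constant (Boas, 1954, Chapter~6).
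\end{proof}

\begin{lemma}[Global rigidity]
\label{lem:global}
Let $\psi$ be a smooth function on a non-degenerate real interval on which, for all $k\in\N$,
\begin{equation}
\label{eq:global}
(-\psi D)^k\E(\tilde U^{-k}e^{-sR})=\E(\tilde V^ke^{-sR}),\qquad
(-\psi D)^k\E(\tilde V^{-k}e^{-sR})=\E(\tilde U^ke^{-sR}).
\end{equation}
Then $\psi$ extends meromorphically to $\CC$. At a pole $s_0$, let $\sigma$ be the local primitive of $1/\psi$ with $\sigma(s_0)=0$.
\begin{enumerate}
\item[(a)] Near a pole, $\E\{f(\tilde U)e^{-sR}\}$ and $\E\{f(\tilde V)e^{-sR}\}$ are holomorphic functions of $\sigma$, for every bounded measurable $f$. In particular, $\E(Re^{-s_0R})=0$.
\item[(b)] Near a pole, $\E(U^{-1}e^{-sR})$ and $\E(Ve^{-sR})$ are not both holomorphic functions of $\sigma$.
\item[(c)] If there are no poles, then $\psi$ is a positive constant and $(\psi R/\tilde U,R)$ has the same law as $(\tilde V,R)$. If also $\tilde U$ and $\tilde V$ are increasing functions of $U$ and $V$ respectively, then $\tilde U\tilde V=\psi R$ almost surely.
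\end{enumerate}
\end{lemma}

\begin{proof}
The case $k=1$ gives $\psi=\E(\tilde Ve^{-sR})/\E(R\tilde U^{-1}e^{-sR})$. This is the required extension, and \eqref{eq:global} extends to an identity of meromorphic functions on $\CC$.

(a) Let the pole have order $p-1$, where $p\ge2$. Then $\sigma$ has a zero of order $p$, so $\sigma=\zeta^p$ for a local holomorphic coordinate $\zeta$, and $\psi D=\mathrm d/\mathrm d\sigma$. Expand $e^{-sR}=\sum_{i\ge0}c_i(R)\zeta^i$. For small $\zeta$, the series converges uniformly over the range of $R$. We have
\[
\Bigl(\frac{\mathrm d}{\mathrm d\sigma}\Bigr)^k\zeta^i=\frac ip\Bigl(\frac ip-1\Bigr)\cdots\Bigl(\frac ip-k+1\Bigr)\zeta^{i-kp}.
\]
Fix $i$ not divisible by $p$. The coefficient above is non-zero, and the power of $\zeta$ is negative when $k>i/p$. Since the right-hand sides of \eqref{eq:global} are entire, it follows that
\[
\E\{\tilde U^{-k}c_i(R)\}=\E\{\tilde V^{-k}c_i(R)\}=0\qquad\text{for all }k>i/p.
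\]
Hence $\E\{c_i(R)\mid\tilde U\}=\E\{c_i(R)\mid\tilde V\}=0$, so only powers of $\zeta^p=\sigma$ appear in the stated expectations. For the last claim, take $f=1$, differentiate, and use $\sigma'(s_0)=0$.

(b) Call the two functions $G_1$ and $G_2$. Since $DG_1=-G_2$, we have $\psi=-(\mathrm dG_1/\mathrm d\sigma)/G_2$. If both were holomorphic in $\sigma$, the order of the pole of $\psi$ would be a multiple of $p$. But this order is $p-1$.

(c) Lemma~\ref{lem:entire} shows that $\psi$ is constant, and it is positive on $\R$. Then \eqref{eq:global} reads $\E\{(\psi R/\tilde U)^ke^{-sR}\}=\E(\tilde V^ke^{-sR})$, which also holds for $k=0$. The two pairs therefore have the same mixed moments, and so the same law. Under the additional hypothesis, condition on $R$. Since $U=R/V$, both $\psi R/\tilde U$ and $\tilde V$ are then increasing functions of $V$. For each rational $a$, the events $\{\psi R/\tilde U>a\}$ and $\{\tilde V>a\}$ are thus nested and have equal conditional probability. They agree almost surely, and hence so do the two variables.
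\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ident}}

Condition on $X=x$, outside a null set, and omit $x$ from the notation. Let $\E$ and $\tilde\E$ denote expectations under $Q_x$ and $\tilde Q_x$. Put $\tilde U=\tilde u(W)$, $\tilde V=\tilde v(Z)$ and $\tilde R=\tilde U\tilde V$.

The functions $L(s)=\E(e^{-sR})$ and $\tilde L(s)=\tilde\E(e^{-s\tilde R})$ are analytic bijections from $\R$ to $(0,\infty)$ with negative derivatives. Hence $\phi=\tilde L^{-1}\circ L$ is real analytic, with $\phi(0)=0$ and $\phi'>0$. Averaging the reduced curves gives $L\circ\Lambda_j=\tilde L\circ\tilde\Lambda_j$, so $\tilde\Lambda_j=\phi\circ\Lambda_j$ with the same $\phi$ in both studies. Averaging them against bounded $f$ and $g$ gives
\begin{equation}
\label{eq:match}
\E\{f(W)e^{-sR}\}=\tilde\E\{f(W)e^{-\phi(s)\tilde R}\},\qquad
\E\{g(Z)e^{-sR}\}=\tilde\E\{g(Z)e^{-\phi(s)\tilde R}\}
\end{equation}
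for $0\le s\le\Lambda_1(1)\wedge\Lambda_2(1)$, and thus for all real $s$. By \eqref{eq:match}, the exchange identities of the second model imply \eqref{eq:global} with $\psi=1/\phi'$.

Suppose that $\psi$ has a pole $s_0$. Continue $\phi$, as a primitive of $1/\psi$, along a path from $0$ to $s_0$ that avoids the zeros of $\psi$. The identities \eqref{eq:match} persist, because the Laplace transforms in them are entire. Near $s_0$, the function $\phi-\sigma$ is constant, so the left-hand sides of \eqref{eq:match} are holomorphic functions of $\sigma$. Taking $f=1/u$ and $g=v$ contradicts Lemma~\ref{lem:global}(b). By Lemma~\ref{lem:global}(c), $\psi$ is therefore constant and $\phi(s)=s/\psi$. This proves (a).

Under the hypotheses of (b), Lemma~\ref{lem:global}(c) also gives $\tilde R=\psi R$, $Q_x$-almost surely, which is the claimed equality of cumulative hazards. By \eqref{eq:match} and uniqueness of Laplace transforms, $(W,\tilde R)$ then has the same law under $Q_x$ and $\tilde Q_x$. The Borel map $(w,z)\mapsto(w,\tilde u(w)\tilde v(z))$ is injective, so $Q_x=\tilde Q_x$. \qed

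\subsubsection{First-order rigidity}

For Theorem~\ref{thm:rate}, we need the linearised version of Lemma~\ref{lem:global}. Here the expansion at a pole is not enough to give a contradiction, so we also examine the edge of the support of $(U,V)$.

\begin{lemma}[First-order rigidity]
\label{lem:local}
Let $\xi$ be a bounded real random variable, and set $M_k(s)=\E(RU^{-k}e^{-sR})$. Let $\phi$ be smooth on a non-degenerate real interval on which, for all $k\in\N$,
\begin{equation}
\label{eq:local}
\phi\,(-D)^kM_k-(-D)^k(\phi M_k)=k\,\E(\xi V^ke^{-sR}),
\end{equation}
and on which the same holds with $U$ and $V$ interchanged. Then $\kappa=\phi'$ extends meromorphically to $\CC$, and has the following properties.
\begin{enumerate}
\item[(a)] At a pole $s_0$, we have $\E(Re^{-s_0R}\mid U)=\E(Re^{-s_0R}\mid V)=0$.
\item[(b)] If $\xi=a_0+a_1\log U+a_2\log V$ for constants $a_0,a_1,a_2$, then there are no poles.
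\item[(c)] If there are no poles, then $\kappa$ is constant and $\E(\xi\mid U,V)=\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Leibniz's rule, \eqref{eq:local} is
\begin{equation}
\label{eq:leibniz}
(-1)^{k+1}\sum_{i=1}^k\binom ki\kappa^{(i-1)}M_k^{(k-i)}=k\,\E(\xi V^ke^{-sR}).
\end{equation}
For $k=1$, this gives $\kappa=\E(\xi Ve^{-sR})/\E(Ve^{-sR})$. Thus $\kappa$ is meromorphic, \eqref{eq:leibniz} holds on $\CC$, and \eqref{eq:local} holds on $\R$. Each derivative of $\kappa$ is a polynomial in ratios $\E(GVe^{-sR})/\E(Ve^{-sR})$ with $G$ bounded. Hence $\kappa$ and each of its derivatives are bounded on $\R$.

(a) If $M_k(s_0)\ne0$, the term $i=k$ in \eqref{eq:leibniz} has a pole of higher order than every other term, which is impossible. So $M_k(s_0)=0$ for all $k$, and $\E(Re^{-s_0R}\mid U)=0$. The statement for $V$ is symmetric.

(c) By Lemma~\ref{lem:entire}, $\kappa$ is constant. Then \eqref{eq:leibniz} gives $\E\{(\xi-\kappa)V^ke^{-sR}\}=0$ for all $k\in\N$ and all $s$. Therefore $\E(\xi-\kappa\mid V,R)=0$, and $(V,R)$ determines $(U,V)$.

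(b) For $s<s'$, write $\bar\kappa(s,s')$ for the average of $\kappa$ over $[s,s']$. We proceed in three steps.

\emph{Step 1: an integral identity.} The operator
\[
G\mapsto\int_0^\infty\frac{y^{k-1}}{(k-1)!}\,G(\cdot+y)\dd y
\]
inverts $(-D)^k$ on functions that decay exponentially at $+\infty$ together with their derivatives, such as $M_k$ and $\phi M_k$. Apply it to \eqref{eq:local}, using $(-D)^kM_k=\E(RV^ke^{-sR})$. The left-hand side becomes
\[
\int_0^\infty\frac{y^{k-1}}{(k-1)!}\{\phi(s+y)-\phi(s)\}\,\E(RV^ke^{-(s+y)R})\dd y,
\]
and the right-hand side becomes
\[
k\,\E(\xi U^{-k}e^{-sR})=\int_0^\infty\frac{y^k}{(k-1)!}\,\E(\xi RV^ke^{-(s+y)R})\dd y.
\]
Subtract, use Fubini's theorem, and substitute $r=Vy$. This shows that the continuous, exponentially decaying function of $r$ on the left of \eqref{eq:tilt} below integrates to zero against $r^k$ for every $k\in\N$. The Laplace transform of $r$ times this function is analytic near the origin, with all derivatives zero there. The function therefore vanishes:
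\begin{equation}
\label{eq:tilt}
\E\Bigl[Ue^{-sR-rU}\bigl\{\xi-\bar\kappa(s,s+r/V)\bigr\}\Bigr]=0\qquad\text{for all }s\in\R,\ r>0.
\end{equation}

\emph{Step 2: $\bar\kappa(0,s)$ converges as $s\to\infty$.} Let $\mathcal S$ be the support of $(U,V)$. The function $b\mapsto\min_{(u,v)\in\mathcal S}(uv+bu)$ is concave, so we can choose $b>0$ at which it is differentiable. Every minimiser then has $u$ equal to the derivative, so the minimiser $(u_*,v_*)$ is unique. Let $\xi_*$ be the value of $\xi$ at this point.

Put $r=bs$ in \eqref{eq:tilt} and let $s\to\infty$. The law of $(U,V)$, reweighted in proportion to $Ue^{-s(R+bU)}$, converges weakly to the point mass at $(u_*,v_*)$. Since $\kappa$ is bounded, the functions
\[
v\mapsto\bar\kappa(s,s+bs/v)=\frac vb\int_1^{1+b/v}\kappa(st)\dd t
\]
are Lipschitz on the range of $V$, uniformly in $s$. Hence $\bar\kappa(s,qs)\to\xi_*$, where $q=1+b/v_*>1$. By dominated convergence,
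\[
\bar\kappa(0,s)=\sum_{i=0}^\infty(1-q^{-1})q^{-i}\,\bar\kappa(sq^{-i-1},sq^{-i})\to\xi_*.
\]

\emph{Step 3: the edge of the support.} Reweight the law of $(U,V)$ in proportion to $Ue^{-rU}$, and let $\mu$ be a weak limit point as $r\to\infty$. It is supported on the part of $\mathcal S$ where $u$ is minimal. For fixed $s$, Step~2 gives $\bar\kappa(s,s+r/V)\to\xi_*$ uniformly in $V$. Passing to the limit in \eqref{eq:tilt}, we obtain
\[
\int e^{-sR}(\xi-\xi_*)\dd\mu=0\qquad\text{for all }s\in\R.
\]
On the support of $\mu$, the value of $R$ determines $(U,V)$. Hence $\xi=\xi_*$, $\mu$-almost surely.

Now suppose that $\kappa$ has a pole $s_0$. By (a), $\E(Ue^{-rU}Re^{-s_0R})=0$ for every $r$, so $\int Re^{-s_0R}\dd\mu=0$. The integrand never vanishes, so $\mu$ is not a point mass. Thus $\xi$ takes the same value at two points with equal $u$ and different $v$, and $a_2=0$. Interchanging $U$ and $V$ gives $a_1=0$. But then the case $k=1$ gives $\kappa\equiv a_0$, which has no pole.
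\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rate}}

Define $\sigma_\theta$, $\tau_\theta$ and $\Psi_m$ as in Section~\ref{sec:method}, with $A$ and $B$ in place of $\hat A$ and $\hat B$.

\emph{Step 1: the population equations.} Change variables from $y$ to $s=s(y)\in I=[0,s(y_0)]$. Then $\tau_\theta$ is a smooth increasing bijection from $I$ to $[0,1]$, and
\[
\frac{\mathrm ds}{\mathrm d\sigma_\theta}=\psi_\theta(s):=\frac{\E(V_\theta e^{-sR})}{\E(RU_\theta^{-1}e^{-sR})}.
\]
The polynomial $\chi_{kl}$ vanishes to order at least $k$ at $0$ and at $1$. Integrating by parts $k$ times gives
\begin{equation}
\label{eq:weak}
\Psi_{j,k,l,\nu}(\theta)=\sigma_\theta(y_0)^k\int_I\chi_{kl}(\tau_\theta)\,\E\{X^\nu\rho_{jk}(s,\theta,X)\}\dd\tau_\theta,
\end{equation}
where
\[
\rho_{1k}(s,\theta,X)=(-\psi_\theta D)^k\E(U_\theta^{-k}e^{-sR}\mid X)-\E(V_\theta^ke^{-sR}\mid X).
\]
The function $\rho_{2k}$ has $U_\theta$ and $V_\theta$ interchanged in the two conditional expectations, with the same $\psi_\theta$. At $\theta_0$, we have $\psi_{\theta_0}=1$ and $\sigma_{\theta_0}(y)=s(y)$. By Lemma~\ref{lem:exchange}, every $\rho_{jk}$ and every $\Psi_m$ vanishes there.

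We will use the following observation twice. If a continuous function on $I$ integrates to zero against $\chi_{kl}(\tau_\theta)\dd\tau_\theta$ for every $l$, then it vanishes. If this holds for $\E\{X^\nu\rho(s,X)\}$ for every $\nu$, where $\rho$ is bounded and continuous in $s$, then almost surely $\rho(s,X)=0$ for all $s\in I$.

\emph{Step 2: the zero is unique.} Suppose that $\theta\in\Theta$ and $\Psi_m(\theta)=0$ for all $m$. By the observation, \eqref{eq:global} holds conditionally on $X=x$ for almost every $x$, with $\tilde U=U_\theta$, $\tilde V=V_\theta$ and the same function $\psi=\psi_\theta$.

Under (S), given $X$, the variables $\tilde U$ and $\tilde V$ are strictly increasing functions of $U$ and $V$. A pole of $\psi$ would then make parts (a) and (b) of Lemma~\ref{lem:global} contradict one another. Part (c) now shows that $(\theta-\theta_0)^\T(X,W,Z)=\log\psi$ is almost surely constant, so $\theta=\theta_0$.

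Under (V), Lemma~\ref{lem:global}(a) excludes poles directly. Taking conditional expectations of logarithms in the equality of laws in part (c) gives $(\theta-\theta_0)^\T\E\{(X,W,Z)\mid X,R\}=\log\psi$. Again $\theta=\theta_0$.

\emph{Step 3: the derivative has full rank.} Suppose that the derivative of every $\Psi_m$ at $\theta_0$ in a direction $\delta$ is zero. Denote this directional derivative by $\partial$, and put $\xi=\delta^\T(X,W,Z)$. Since $\rho_{jk}$ vanishes at $\theta_0$, it is the only factor that contributes when \eqref{eq:weak} is differentiated. The observation in Step~1 therefore gives $\partial\rho_{jk}=0$ on $I$, almost surely.

Let $\kappa=\partial\psi_\theta$, and let $\phi$ be a primitive of $\kappa$. As operators, $\kappa D=D(\phi D)-(\phi D)D$, so by telescoping,
\[
\partial(\psi_\theta D)^k=\sum_{i=0}^{k-1}D^{k-1-i}(\kappa D)D^i=D^k\phi D-\phi D^{k+1}.
\]
Now $D\,\E(U^{-k}e^{-sR}\mid X)=-M_k$, where $M_k=\E(RU^{-k}e^{-sR}\mid X)$. Also, $\partial\log U_\theta+\partial\log V_\theta=\xi$. It follows that
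\[
\partial\rho_{1k}=\phi\,(-D)^kM_k-(-D)^k(\phi M_k)-k\,\E(\xi V^ke^{-sR}\mid X),
\]
and similarly for $\rho_{2k}$. So Lemma~\ref{lem:local} applies conditionally on $X=x$ for almost every $x$, with the same $\kappa$.

Under (S), given $X$, the variable $\xi$ is an affine function of $(\log U,\log V)$, so part (b) of that lemma excludes poles. Under (V), part (a) excludes them. In either case, part (c) shows that $\E(\xi\mid X,U,V)$ is constant. Under (S), this conditional expectation is $\xi$ itself. Under (V), we deduce that $\E(\xi\mid X,R)$ is constant. The relevant covariance matrix is non-singular, so $\delta=0$.

\emph{Step 4: bounds on the empirical equations.} Let $\Theta'$ be a closed ball containing $\Theta$. The function $\hat B[V_\theta]$ is Lipschitz in $\theta\in\Theta'$ with a deterministic constant. By Lemma~\ref{lem:curves}, with probability tending to one, $\hat B[V_\theta]\ge c$ on $[0,y_0]$ and $\hat\sigma_\theta(y_0)\ge c$ for all $\theta\in\Theta'$. We work on this event.

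The measure $\mathrm d\hat\tau_\theta$ has a density with respect to the sub-probability measure that puts mass $p_i$ at $\hat F_1(T_i)$. This density and its first two derivatives in $\theta$ are bounded by $C$. The curves in $\hat\Psi_m$ and their first two derivatives in $\theta$ are bounded by $C^{|m|}$. On $[0,1]$, the derivatives of $\chi_{kl}$ of order at most $k+2$ are bounded by $2^k(2k+l)^{k+2}$. Consequently, $\hat\Psi_m$ and its first two derivatives are bounded on $\Theta'$ by
\[
E_m=(C|m|)^{3|m|},\qquad\text{where}\quad\sum_me^{-|m|^2}E_m^2<\infty.
\]
The same bound holds for $\Psi_m$.

Fix $\theta$. Apply Lemma~\ref{lem:curves}(b) to each $f=X^\nu U_\theta^{\pm k}$, divide by $\|f\|_\infty$, and sum with weights $2^{-k-|\nu|}$. Doing the same in study~2 produces a single $\varepsilon_n=O_{\P}(n^{-1/2})$ such that every curve in $\hat\Psi_m(\theta)$ is uniformly within $C^{|m|}\varepsilon_n$ of its limit. For continuous $G$ and $H$ of bounded variation, integration by parts gives
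\[
\biggl|\int\hat G\dd\hat H-\int G\dd H\biggr|\le\|\hat G-G\|_\infty\int|\mathrm d\hat H|+\Bigl(2\|G\|_\infty+\int|\mathrm dG|\Bigr)\|\hat H-H\|_\infty.
\]
Apply this first to \eqref{eq:clock} and then to $\hat\Psi_m$. After increasing $C$, we obtain
\begin{equation}
\label{eq:envelope}
\|\hat\sigma_\theta-\sigma_\theta\|_\infty\le C\varepsilon_n,\qquad
|\hat\Psi_m(\theta)-\Psi_m(\theta)|\le E_m\varepsilon_n\quad\text{for all }m.
\end{equation}

\emph{Step 5: conclusion.} Regard $\Psi=(\Psi_m)$ and $\hat\Psi=(\hat\Psi_m\mathbf 1\{|m|\le K_n\})$ as maps into the Hilbert space with squared norm $\|a\|^2=\sum_me^{-|m|^2}a_m^2$. By Step~4, $\hat\Psi\to\Psi$ in probability at each $\theta$, and the first two derivatives of both maps are uniformly bounded. The convergence is therefore uniform on $\Theta$. Comparing with difference quotients shows that the derivative of $\hat\Psi$ at $\theta_0$ converges in probability to the derivative $\Gamma$ of $\Psi$ there. By Step~2 and compactness, $\hat\theta\to\theta_0$ in probability. By Step~3, $\Gamma$ is injective.

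Each $\hat\Psi_m(\theta_0)$ is built from finitely many curves by sums, products, reciprocals of functions bounded away from zero, and Stieltjes integrals against functions of uniformly bounded variation. These operations are Hadamard differentiable. By Lemma~\ref{lem:curves}(a) and independence of the studies, any finitely many coordinates of $\sqrt n\hat\Psi(\theta_0)$ have a centred Gaussian limit. The remaining coordinates are controlled by \eqref{eq:envelope}. Hence $\sqrt n\hat\Psi(\theta_0)$ converges in distribution to a centred Gaussian element of the Hilbert space.

Taylor's theorem gives $\hat\Psi(\hat\theta)=\hat\Psi(\theta_0)+\{\Gamma+o_{\P}(1)\}(\hat\theta-\theta_0)$. As $\theta_0$ is interior to $\Theta$, the first-order condition for \eqref{eq:estimator} holds with probability tending to one, and reads $\{\Gamma^*+o_{\P}(1)\}\hat\Psi(\hat\theta)=0$. Therefore
\[
\sqrt n(\hat\theta-\theta_0)=-(\Gamma^*\Gamma)^{-1}\Gamma^*\sqrt n\,\hat\Psi(\theta_0)+o_{\P}(1),
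\]
which proves the first claim. The second follows from \eqref{eq:envelope} at $\theta_0$, since $\hat\sigma_\theta$ is uniformly Lipschitz in $\theta$. \qed

\subsubsection{Proof of Theorem~\ref{thm:law}}

Passing from moments to Wasserstein distance by polynomial approximation is a standard technique; see Kong and Valiant (2017) and Rigollet and Weed (2019). We use two facts on a fixed box (DeVore and Lorentz, 1993). A Lipschitz function is within $C/J$ of a polynomial of degree at most $J$ in each variable, by Jackson's theorem. The absolute coefficients of such a polynomial sum to at most $C^J$ times its supremum norm.

(a) Our choice of $J$ gives $C^J=n^{o(1)}$, $J!=n^{1/4+o(1)}$ and $(4J)!=n^{1+o(1)}$. By Theorem~\ref{thm:rate}, replacing $\hat\sigma_{\hat\theta}(y)U_{\hat\theta}V_{\hat\theta}$ with $s(y)R$ changes each integral in \eqref{eq:Qhat} by at most $C^JO_{\P}(n^{-1/2})$, uniformly in $Q'$, $f$ and $y$. Summing the bound of Lemma~\ref{lem:curves}(b) over the monomials shows that \eqref{eq:Qhat} is of this order at $Q'=Q$, and hence also at $\hat Q$. With probability tending to one, the functions
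\[
G_f(s)=\int fe^{-sR}\dd(\hat Q-Q)
\]
are thus all bounded by $n^{-1/2+o(1)}$ on $[0,s(y_0)]$.

On this interval, $G_f$ differs from its Taylor polynomial of degree $4J$ at zero by at most $C^J/(4J)!$. The coefficients of that polynomial are therefore at most $n^{-1/2+o(1)}$ in absolute value. It follows that
\[
\biggl|\int fR^k\dd(\hat Q-Q)\biggr|\le J!\,n^{-1/2+o(1)}=n^{-1/4+o(1)}\qquad(0\le k\le J).
\]
Since the coefficient of $Z$ is non-zero, a $1$-Lipschitz function of $(X,W,Z)$ is a $C$-Lipschitz function of $(X,W,R)$ on a fixed box. Subtracting a constant makes it bounded by $C$. The two approximation facts now give $d_{\mathrm W}(\hat Q,Q)\le C/J+n^{-1/4+o(1)}$, as required.

(b) Let $\mu$ be the law of $\cos\omega$ for $\omega$ uniform on $[0,\pi]$, and let $\mathcal T_J(\cos\omega)=\cos(J\omega)$ be the Chebyshev polynomial. In this part, take $J$ to be the least positive integer with $(J+4)/J!\le n^{-2}$, so that $J\asymp\log n/\log\log n$. Set $W=\log\{(3+\zeta_1)/2\}$ and $Z=\log\{(3+\zeta_2)/2\}$. Under $Q_0$, let $(\zeta_1,\zeta_2)$ have law $\mu\otimes\mu$. Under $Q_n$, let it have density $1+\mathcal T_J(\zeta_1)\mathcal T_J(\zeta_2)$ with respect to $\mu\otimes\mu$. The marginals agree.

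Given the covariates, $(T,\Delta)$ has density $R^\Delta e^{-TR}$ with respect to a measure of total mass $2$. As $R=(3+\zeta_1)(3+\zeta_2)/4$, the $J$th derivative of this density in $\zeta_2$ is bounded by $J+4$. The polynomial $\mathcal T_J$ is orthogonal under $\mu$ to all polynomials of lower degree. Taylor's theorem thus shows that the conditional densities given $W$ under $Q_0$ and $Q_n$ differ by at most $(J+4)/J!$. The same holds given $Z$. The total variation distance for all $n$ observations is at most $n\cdot n^{-2}$.

The function $g(x)=(1-x^2)\mathcal T_J(x)$ is $(J+2)$-Lipschitz on $[-1,1]$, and $\int g\mathcal T_J\dd\mu=1/4$ for $J\ge2$. So $g(\zeta_1)g(\zeta_2)$ is a $CJ$-Lipschitz function of $(W,Z)$ whose expectations under the two laws differ by $1/16$. Hence $d_{\mathrm W}(Q_n,Q_0)\ge c/J$. Finally, with $a=3+2\sqrt2$,
\[
\log(3+\cos\omega)=\log\frac a2+2\sum_{i=1}^\infty\frac{(-1)^{i+1}}{i\,a^i}\cos(i\omega).
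\]
Therefore $\operatorname{Cov}_{Q_n}(W,Z)=\{\int\log(3+x)\mathcal T_J(x)\dd\mu(x)\}^2=a^{-2J}/J^2$. \qed

\subsubsection{Proof of Proposition~\ref{prop:rare}}

In either study, the hazard at time $t$, given that the recorded marker equals $w\in\{0,1\}$, has the form $\epsilon H_w(\epsilon t,h)$. The function $H_w$ is smooth and positive on $[0,1]\times[2,3]$, and does not depend on $\epsilon$. By the choice of $p$,
\[
H_0(0,h)=1,\qquad H_1(0,h)=\frac{h(1-p+ph)}{p+(1-p)h}=2.
\]
Hence $|H_w(x,h)-H_w(x,2)|\le Cx|h-2|$. The Kullback--Leibler divergence between two laws of $(T,\Delta)$ with hazards $\lambda$ and $\tilde\lambda$ is at most $\int_0^1(\lambda-\tilde\lambda)^2/\tilde\lambda\dd t$. The law of the recorded marker does not depend on $h$, so the divergence between the data distributions at $h$ and at $2$ is at most $Cn\epsilon^3(h-2)^2$. Take $h-2$ to be a small universal multiple of $1\wedge(n\epsilon^3)^{-1/2}$, and apply Le Cam's two-point lemma. \qed

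\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Boas, R.~P. (1954). \emph{Entire Functions}. Academic Press.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16.
\item Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R.~J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. \emph{Journal of the American Statistical Association}, 111.
\item Cox, D.~R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B}, 34.
\item Cross, P.~J. and Manski, C.~F. (2002). Regressions, short and long. \emph{Econometrica}, 70.
\item DeVore, R.~A. and Lorentz, G.~G. (1993). \emph{Constructive Approximation}. Springer.
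\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 49.
\item Gail, M.~H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika}, 71.
\item Gu, T., Taylor, J.~M.~G. and Mukherjee, B. (2023). A meta-inference framework to integrate multiple external models into a current study. \emph{Biostatistics}, 24.
\item Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. \emph{Review of Economic Studies}, 61.
\item Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 51.
\item Huang, C.-Y., Qin, J. and Tsai, H.-T. (2016). Efficient estimation of the Cox model with auxiliary subgroup survival information. \emph{Journal of the American Statistical Association}, 111.
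\item Jeon, Y., Huang, Y., Kim, H.~J., Halabi, S. and Kim, M.-O. (2026). External risk prediction informed Bayesian survival analysis. arXiv:2608.28887.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Annals of Statistics}, 45.
\item Kundu, P., Tang, R. and Chatterjee, N. (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. \emph{Biometrika}, 106.
\item Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.
\item Mullahy, J. (1997). Instrumental-variable estimation of count data models: applications to models of cigarette smoking behavior. \emph{Review of Economics and Statistics}, 79.
\item Ridder, G. and Moffitt, R. (2007). The econometrics of data combination. In \emph{Handbook of Econometrics}, volume 6B. Elsevier.
\item Ridder, G. and Woutersen, T.~M. (2003). The singularity of the information matrix of the mixed proportional hazard model. \emph{Econometrica}, 71.
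\item Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Information and Inference}, 8.
\item Rosenblum, M. and Rovnyak, J. (1994). \emph{Topics in Hardy Classes and Univalent Functions}. Birkh\"auser.
\item Rubin, D.~B. (1974). Characterizing the estimation of parameters in incomplete-data problems. \emph{Journal of the American Statistical Association}, 69.
\item Struthers, C.~A. and Kalbfleisch, J.~D. (1986). Misspecified proportional hazard models. \emph{Biometrika}, 73.
\item Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{Journal of Multivariate Analysis}, 45.
\item Underwood, W.~G., Reeve, H.~W.~J., Feng, O.~Y., Lambert, S.~A., Mukherjee, B. and Samworth, R.~J. (2025). Upgrading survival models with CARE. arXiv:2506.23870.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
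\item Wang, S., Zhang, W., Yang, L. and Li, K. (2026). Calibrated transfer learning for survival prediction and treatment inference. arXiv:2610.21677.
\end{list}

\end{document}
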